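# Sharp Bounds on the Equilibria of Asynchronous Vector Consensus over Directed Matrix-Weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much disagreement can survive when $n\ge2$ agents with states in $\mathbb R^d$ run the linear consensus protocol over a directed network with a spanning tree and positive definite edge weights. Rao and Vyavahare state that such a network always reaches consensus, so that its equilibria form a space of dimension $d$. We show that this is false whenever $n\ge3$ and $d\ge2$, and that the largest possible dimension is exactly $(n-1)(d-1)+1$. Equivalently, the least rank of the Laplacian is $n+d-2$ instead of $(n-1)d$. This value is attained by a network whose synchronous updates converge, and whose random asynchronous updates converge almost surely, for every step-size those authors allow. If every weight has condition number at most $\kappa$, we prove that the infimum of the ratio of the rank to $(n-1)d$, taken over all $n$ and $d$, is of order exactly $\kappa^{-1/3}$. We also give bounds for cooperative-competitive networks with definite weights.

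## I. Introduction

Sensors, vehicles and robots in a multi-agent system often have to agree on several interdependent quantities at once. A common model gives each agent a state vector and each communication link a matrix weight. An agent then moves towards its neighbors by a weighted sum of the differences between their states and its own.

With positive scalar weights, a directed spanning tree and a small enough step-size guarantee consensus [2]. Rao and Vyavahare [1] state that the same holds for positive definite matrix weights, both when all agents update together and when one random agent updates at a time. The key step is their Lemma 9, according to which the eigenvalue one of the product of update matrices has multiplicity $d$. Its proof exhibits $d$ eigenvectors but does not exclude others.

There can be others. Section VII gives three agents in the plane that disagree and never move. The question is therefore how much of the conclusion of [1] remains true. Of the $(n-1)d$ independent ways in which agents can disagree, how many must the protocol remove? We answer this exactly in terms of $n$ and $d$, and up to a constant factor in terms of the condition number of the weights.

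### A. Related Work

For scalar directed networks, the rank of the Laplacian is determined by the graph and equals $n-1$ when there is a spanning tree; see [3]. For undirected matrix-weighted networks, in which $W_{ij}=W_{ji}$, a spanning tree of positive definite weights forces all equilibria to be consensus states [4], [5]. Extra equilibria in that setting come from singular weights. The randomized pairwise protocol of [6] is analyzed through an undirected expected network.

Results for directed networks typically assume further structure, such as a leader-following topology [7] or balanced weights [8]. The recent work [9] gives stability criteria for grounded Laplacians under in-degree dominance or a scaled version of it. Block matrices of the same sign pattern appear in numerical analysis as generalized M-matrices [10], where it is known that the scalar theory does not carry over unchanged. We are not aware of earlier work that determines how large the null space can be when no such structure is assumed.

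We borrow three ideas from other areas.

- The largest dimension of a subspace without product vectors was found by Wallach [11] and Parthasarathy [12]. The extremal subspace in [12] is built from Vandermonde vectors, as is ours.
- Bounding rank through the trace and through principal submatrices is a standard technique; see [13].
- Our second construction uses the subset structure of the coded caching scheme of Maddah-Ali and Niesen [14].

The work in our constructions lies in realizing these patterns by symmetric definite blocks with zero row sums, while controlling convergence and, in the second case, the condition number.

### B. Main contributions

1. For positive definite weights and a spanning tree, the equilibria form a space of dimension at most $(n-1)(d-1)+1$. For every $n\ge2$ and $d\ge1$, a complete network with convergent updates attains this bound (Theorem 1). For $n\ge3$ and $d\ge2$, this disproves Lemma 9, Theorem 1 and Corollary 1 of [1]. Consensus also fails on an open set of weights (Corollary 1).
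2. If in addition all weights have condition number at most $\kappa$, the Laplacian has rank at least $0.3\,\kappa^{-1/3}(n-1)d$. For every $\kappa\ge1$ there are networks, with $n$ and $d$ depending on $\kappa$, whose rank is at most $12\,\kappa^{-1/3}(n-1)d$ (Theorem 2).
3. The exact bound extends to structurally balanced networks with a spanning tree. For strongly connected unbalanced networks, we determine the largest dimension to within $d-1$ (Theorem 3). For $n\ge3$ and $d\ge2$, this disproves Theorems 2 and 4 of [1].

Our counterexamples use $W_{ij}\neq W_{ji}$ and say nothing against consensus on undirected networks.

### C. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. For $H\succ0$, let $\langle y,z\rangle_H=y^THz$ and $\|z\|_H^2=z^THz$. For a definite symmetric matrix $W$, let $|W|=\pm W$ with the sign chosen so that $|W|\succ0$. The condition number of $W$ is $\lambda_{\max}(|W|)/\lambda_{\min}(|W|)$. The Laplacian of the unweighted complete graph is $K=nI-\mathbf 1\mathbf 1^T$.

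## II. System Model

We use the model of [1]. A network $G=(V,E,\mathcal W)$ has agents $V=\{1,\dots,n\}$ with $n\ge2$. An edge $(i,j)$, $i\neq j$, means that $i$ receives the state of $j$. It carries a symmetric definite weight $W_{ij}\in\mathbb R^{d\times d}$, and $W_{ij}=0$ for non-edges. The network is *cooperative* if all edge weights are positive definite. It has a *spanning tree* if information from some agent can reach all the others.

The Laplacian $L\in\mathbb R^{nd\times nd}$ has blocks
$$L_{ii}=D_i=\sum_{j}|W_{ij}|,\qquad L_{ij}=-W_{ij}\quad(j\ne i).$$
Thus a block matrix is the Laplacian of a complete cooperative network exactly when its off-diagonal blocks are symmetric negative definite and its block rows sum to zero.

### A. Synchronous update model

The stacked state $X=(X_1,\dots,X_n)$ evolves by
$$X(t+1)=(I-\tau L)X(t).\tag{1}$$
The step-size range of [1] is $\mathcal R=(0,1/(2\Delta))$, where $\Delta$ is the largest entry of any $D_i$.

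### B. Asynchronous update model

Let $\mathbf E_i\in\mathbb R^{nd\times d}$ be the matrix with $\mathbf E_i^TX=X_i$. At each time an agent $l(t)$ is drawn uniformly and independently, and
$$X(t+1)=\big(I-\tau\,\mathbf E_{l(t)}\mathbf E_{l(t)}^TL\big)X(t).\tag{2}$$

Every vector in $\ker L$ is fixed by all updates, whatever the step-size. Conversely, if $X(t)$ converges and every agent updates infinitely often, then the limit lies in $\ker L$. We call these vectors *equilibria* and write $\nu(G)=\dim\ker L$. In a cooperative network, $\ker L$ contains the $d$-dimensional consensus subspace $\mathcal C=\{\mathbf 1\otimes u\}$. Consensus from all initial states therefore requires $\nu(G)=d$.

**Definition 1.** A network is *convergent* if, for every $\tau\in\mathcal R$, the product of the update matrices converges to a projection onto $\ker L$, both under (1) and almost surely under (2).

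**Remark 1.** Suppose a convergent cooperative network has $\nu(G)>d$. On almost every sample path, the initial states that lead to consensus form a proper subspace. By Fubini's theorem, from Lebesgue-almost every initial state the agents almost surely settle in disagreement.

## III. Matrix product convergence

We begin with a criterion for convergence when the Laplacian has small rank.

**Lemma 1.** Let $L=\Psi\Phi$ with $\Psi\in\mathbb R^{nd\times r}$ and $\Phi\in\mathbb R^{r\times nd}$. Put $M_i=\Phi\mathbf E_i\mathbf E_i^T\Psi$ and $M=\sum_iM_i=\Phi\Psi$. Suppose there is $H\succ0$ such that, for all $\tau\in\mathcal R$ and $z\ne0$,
$$\tau\max\Big\{\|Mz\|_H^2,\ \sum_i\|M_iz\|_H^2\Big\}<2\langle z,Mz\rangle_H.\tag{3}$$
Then $\operatorname{rank}L=r$ and the network is convergent.

*Proof.* By (3), $M$ is nonsingular. Hence $\Psi$ and $\Phi$ have rank $r$, and so does $L$.

Fix $\tau$ and let $z(t)=\Phi X(t)$. Under (2), $z(t+1)=(I-\tau M_{l(t)})z(t)$, so
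$$\mathbb E\big[\|z(t+1)\|_H^2\mid z(t)=z\big]=\|z\|_H^2-\frac\tau n\Big(2\langle z,Mz\rangle_H-\tau\sum_i\|M_iz\|_H^2\Big).$$
By (3) and compactness of the unit sphere, this is at most $\rho\|z\|_H^2$ for some $\rho<1$. Hence $\sum_t\mathbb E\|z(t)\|<\infty$, and $\sum_t\|z(t)\|<\infty$ almost surely.

Since $\|X(t+1)-X(t)\|\le\tau\|\Psi\|\|z(t)\|$, the state converges almost surely, and its limit lies in $\ker\Phi=\ker L$. Applying this to a basis of initial states shows that the matrix product converges. The limit has range in $\ker L$ and fixes $\ker L$, so it is a projection onto $\ker L$.

Under (1), $z(t+1)=(I-\tau M)z(t)$, and the same argument applies with the other term of (3). ∎

We also need two known results.

**Lemma 2** ([2], [3]). The kernel of the Laplacian of a scalar cooperative network with a spanning tree consists of the constant vectors.

**Lemma 3** ([11], [12, Theorem 1.5]). A subspace of $\mathbb C^m\otimes\mathbb C^d$ that contains no nonzero vector of the form $b\otimes u$ has dimension at most $(m-1)(d-1)$.

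## IV. Equilibria under positive definite weights

We first bound the dimension of the equilibrium space.

**Lemma 4.** If $G$ is cooperative and has a spanning tree, then $\nu(G)\le(n-1)(d-1)+1$.

*Proof.* Let $Z$ be the space of complex solutions of $LX=0$ with $X_n=0$. It is a subspace of $\mathbb C^{n-1}\otimes\mathbb C^d$. Subtracting $\mathbf 1\otimes X_n$ from an arbitrary solution shows that $\dim Z=\nu(G)-d$.

Suppose $b\otimes u\in Z$ with $u\ne0$ and $b_n=0$. Multiplying block row $i$ by $u^*$ gives
$$\sum_j(u^*W_{ij}u)(b_i-b_j)=0.$$
The coefficients $u^*W_{ij}u$ are real and positive on all edges, because the weights are symmetric positive definite. By Lemma 2, the real and imaginary parts of $b$ are constant, so $b=0$. Lemma 3 now gives $\nu(G)-d\le(n-2)(d-1)$. ∎

To attain this bound, we encode a state as a single polynomial of low degree. Define
$$q_j(s)=\prod_{l\in V\setminus\{j\}}(s-l),\qquad p_j=nq_j-\sum_{l\in V}q_l,\qquad \pi_{ij}(s)=\frac{p_j(s)}{q_i(i)}.$$
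The leading terms in $p_j$ cancel, and we have
$$\deg p_j\le n-2,\qquad \sum_jp_j=0,\qquad \pi_{ij}(i)=K_{ij}.\tag{4}$$

Give agent $i$ the $d$ points
$$S_i=\{i,\ i+\eta,\ \dots,\ i+(d-1)\eta\}.$$
Here $0<\eta<1/d$ is small enough that $\pi_{ij}(s)<0$ for all $j\ne i$ and $s\in S_i$. This is possible by (4).

Let $v(s)\in\mathbb R^d$ list the Lagrange basis polynomials of the set $S_1$. Its entries sum to one, so $u(s)=v(s)/\|v(s)\|$ is well defined. For $s\in S_1$, the vectors $u(s)$ are the standard basis. For any $d$ distinct points they are linearly independent, since the entries of $v$ form a basis of the polynomials of degree less than $d$.

Let $S^*=S_1\cup\{2,\dots,n-1\}$, a set of $n+d-2$ points. Put $m_s=1$ for $s\in S^*$ and $m_s=\delta>0$ otherwise. Define
$$L_{ij}=\sum_{s\in S_i}m_s\,\pi_{ij}(s)\,u(s)u(s)^T.\tag{5}$$

**Lemma 5.** The matrix (5) is the Laplacian of a complete cooperative network, and its rank is at most $n+d-2$.

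*Proof.* The blocks are symmetric, and the block rows sum to zero by (4). For $j\ne i$, all coefficients in (5) are negative and the vectors $u(s)$, $s\in S_i$, span $\mathbb R^d$. Hence $L_{ij}\prec0$.

To a state $X$ associate the polynomial
$$f_X(s)=\sum_jp_j(s)\,v(s)^TX_j,$$
which has degree at most $n+d-3$. For $s\in S_i$, put
$$z_s=\sum_j\pi_{ij}(s)\,u(s)^TX_j=\frac{f_X(s)}{q_i(i)\,\|v(s)\|}.$$
Then
$$(LX)_i=\sum_{s\in S_i}m_sz_su(s).\tag{6}$$
The polynomial $f_X$ is determined by its values on $S^*$. So every $z_s$ is a fixed linear function of $\Phi X:=(z_s)_{s\in S^*}$. Substituting these functions in (6) gives a factorization $L=\Psi\Phi$ through $\mathbb R^{n+d-2}$. ∎

**Lemma 6.** If first $\eta$ and then $\delta$ are chosen small enough, the network (5) is convergent.

The proof is given in Appendix A. Lemmas 4–6 together give our first main result.

**Theorem 1.** Let $n\ge2$ and $d\ge1$. Among cooperative networks with a spanning tree,
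$$\max\nu(G)=(n-1)(d-1)+1,\qquad \min\operatorname{rank}L=n+d-2.$$
Both values are attained by a convergent network on the complete directed graph.

The maximum exceeds $d$ by $(n-2)(d-1)$. Thus the multiplicity stated in [1] is correct for all such networks if and only if $n=2$ or $d=1$. When $n$ and $d$ are both large, the protocol can converge while removing only a vanishing fraction of the disagreement directions.

**Remark 2.** The phenomenon also occurs in sparse networks. Take the network of Theorem 1 on $m+1$ agents and delete the edges into one agent, which cannot increase the rank. Glue several copies together at that agent. The result has a spanning tree and in-degrees at most $m$, and
$$\frac{\operatorname{rank}L}{(n-1)d}\le\frac{m+d-1}{md}.$$
For large $d$ this is nearly optimal, because the ratio is at least $1/(m+1)$ for every network with a spanning tree and in-degrees at most $m$. To see this, order the agents at random. Keep each agent that has in-neighbors and precedes all of them. The kept agents index a nonsingular block triangular submatrix of $L$, and their expected number is at least $(n-1)/(m+1)$.

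A perturbation of the weights may destroy the extra equilibria, but it need not restore consensus.

**Corollary 1.** For $n\ge3$ and $d\ge2$, there is a nonempty open set of positive definite weights on the complete directed graph for which $L$ has at least $(n-2)(d-1)$ eigenvalues with negative real part, counted with multiplicity. For these weights and every $\tau>0$, the state under (1) and the expected state under (2) grow exponentially from almost every initial state.

*Proof.* In the network of Theorem 1, replace each $W_{ij}$ by $W_{ij}-\epsilon I\succ0$ with $\epsilon>0$ small. The Laplacian becomes $L-\epsilon K\otimes I$. Both terms vanish on $\mathcal C$, and $K\otimes I$ acts on $\mathbb R^{nd}/\mathcal C$ as multiplication by $n$. So $-n\epsilon$ is an eigenvalue of multiplicity at least $\nu(G)-d$. By continuity, these eigenvalues stay in the open left half-plane for all nearby weights. Each such eigenvalue $\lambda$ satisfies $|1-\tau\lambda|>1$ and $|1-\tau\lambda/n|>1$. Finally, the expected update matrix in (2) is $I-\tau L/n$. ∎

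## V. Equilibria under bounded condition number

The weights in (5) can be very ill conditioned. We now determine what is guaranteed when the condition number is bounded. The lower bound allows weights of either sign and restricts only the matrices $D_i$.

**Lemma 7.** Let $n'\ge1$ be the number of agents that have an in-neighbor. If $D_i$ has condition number at most $\kappa$ for each of them, then
$$\operatorname{rank}L\ge\frac{n'd}{(32\kappa)^{1/3}}.$$

*Proof.* Let $V'$ be the set of these agents and let $r=\operatorname{rank}L$. Scaling block rows does not change the rank, so we may assume $\kappa^{-1}I\preceq D_i\preceq I$ for $i\in V'$. Put $T=\operatorname{tr}L=\sum_i\operatorname{tr}D_i$. We prove one bound that is strong when $T$ is large and another that is strong when $T$ is small.

Since $0\preceq|W_{ij}|\preceq D_i\preceq I$,
$$\|L\|_F^2=\sum_i\Big(\operatorname{tr}D_i^2+\sum_j\operatorname{tr}W_{ij}^2\Big)\le2T.$$
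Every square matrix of rank $r$ satisfies $(\operatorname{tr}L)^2\le r\|L\|_F^2$. Therefore
$$T\le2r.\tag{7}$$

For $i\in V'$, let $C_{ij}=D_i^{-1}W_{ij}$. The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ and Cauchy–Schwarz give
$$\sum_j\|C_{ij}\|_*\le\sum_j\big\|D_i^{-1}|W_{ij}|^{1/2}\big\|_F\,\big\||W_{ij}|^{1/2}\big\|_F\le\sqrt{\operatorname{tr}D_i^{-1}\cdot\operatorname{tr}D_i}.$$
Using $\operatorname{tr}D_i^{-1}\le\kappa d$ and Cauchy–Schwarz once more,
$$\sum_{i\in V'}\sum_j\|C_{ij}\|_*\le\sigma:=\sqrt{\kappa\,n'd\,T}.$$
Note that $\sigma\ge n'd$, because $T\ge n'd/\kappa$.

For $U\subseteq V'$, let $C_U=[C_{ij}]_{i,j\in U}$. The matrix $I-C_U$ is a submatrix of $L$ with its block rows multiplied by invertible matrices, so its rank is at most $r$. Also, $C_U$ acts as the identity on $\ker(I-C_U)$, so that kernel has dimension at most $\|C_U\|_*$. Hence
$$r\ge|U|\,d-\sum_{i,j\in U}\|C_{ij}\|_*.$$
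Put each agent of $V'$ in $U$ independently with probability $p=n'd/(2\sigma)\le1/2$. Since $C_{ii}=0$, taking expectations gives
$$r\ge p\,n'd-p^2\sigma=\frac{(n'd)^2}{4\sigma}.$$
Squaring yields $16\kappa Tr^2\ge(n'd)^3$. By (7), $32\kappa r^3\ge(n'd)^3$. ∎

We now construct networks that match this bound. Fix an integer $k\ge2$ and set
$$n=k^2,\qquad d=\binom nk,\qquad h=11k^3.$$
Let $\Lambda^m$ be the $m$-th exterior power of $\mathbb R^n$, with orthonormal basis $e_J$ indexed by the $m$-element subsets $J\subseteq V$. The state space of each agent is $\Lambda^k\cong\mathbb R^d$.

On the exterior algebra, define
$$a_jx=e_j\wedge x,\qquad a=\sum_ja_j,\qquad N_j=a_ja_j^T.$$
We use the following standard facts.

- $a_i^Ta_j+a_ja_i^T=\delta_{ij}I$. In particular, $\|a_j\|\le1$ and $\|a\|\le\sqrt n=k$.
- $N_j$ is the orthogonal projection onto the span of the $e_J$ with $j\in J$. Hence $\sum_jN_j=mI$ on $\Lambda^m$.
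- $N_ja_j=a_j$ and $a_jN_j=0$. The $N_j$ commute with each other, and $N_j$ commutes with $a_l$ for $l\ne j$.

For all $i,j\in V$, define the following operators with domain $\Lambda^k$:
$$A_j=\frac1{2n}I+\frac1{2k}N_j,\qquad Y_j=a_j-aA_j,\qquad B_{ij}=a_i^TY_jN_i.$$
Then $\sum_jA_j=I$, and so $\sum_jY_j=0$ and $\sum_jB_{ij}=0$. Also $N_iB_{ij}=0$ and $B_{ij}N_i=B_{ij}$. Set
$$L_{ij}=a_i^TY_j+B_{ij}^T+h\Big(\delta_{ij}-\frac1n\Big)N_i.\tag{8}$$

In the language of [14], the range of $N_i$ is the cache of user $i$. One signed sum for each $(k+1)$-element set of agents then serves all the remaining coordinates at once.

**Lemma 8.** The matrix (8) is the Laplacian of a complete cooperative network. Its weights have condition number at most $84k^3$, and its rank is at most $2nd/(k+1)$.

*Proof. Symmetry.* The block rows clearly sum to zero. Since $a_i^T(I-N_i)=0$, we have $a_i^Ta_l(I-N_i)=\delta_{il}(I-N_i)$ for every $l$. As $A_j$ commutes with $N_i$, it follows that
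$$a_i^TY_j(I-N_i)=(\delta_{ij}I-A_j)(I-N_i).$$
Therefore
$$L_{ij}=(\delta_{ij}I-A_j)(I-N_i)+B_{ij}+B_{ij}^T+h\Big(\delta_{ij}-\frac1n\Big)N_i,\tag{9}$$
which is symmetric.

*Definiteness.* Let $j\ne i$ and $W_{ij}=-L_{ij}$. Write $x=y+w$ with $N_iy=0$ and $N_iw=w$. By (9),
$$x^TW_{ij}x=\alpha-2(a_iy)^TY_jw+11k\|w\|^2,$$
where
$$\alpha=y^TA_jy=\frac{\|y\|^2}{2k^2}+\frac{\|N_jy\|^2}{2k}.$$
Decompose
$$Y_jw=\Big(a_jw-\frac1{2k}aN_jw\Big)-\frac1{2n}aw.$$
The bracket lies in the range of $N_j$ and has norm at most $\frac32\|w\|$. The last term has norm at most $\|w\|/(2k)$. Since $N_ja_iy=a_iN_jy$, Cauchy–Schwarz gives
$$|(a_iy)^TY_jw|\le\Big(\frac32\|N_jy\|+\frac{\|y\|}{2k}\Big)\|w\|\le\sqrt{\frac{9k+1}2\,\alpha}\;\|w\|\le\sqrt{5k\alpha}\,\|w\|.$$
Now $2\sqrt{5k\alpha}\,\|w\|\le\alpha/2+10k\|w\|^2$, so
$$\frac\alpha2+k\|w\|^2\le x^TW_{ij}x\le\frac{3\alpha}2+21k\|w\|^2.$$
Thus $\frac1{4k^2}I\preceq W_{ij}\preceq21kI$.

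*Rank.* Consider vectors $z=(f,w_1,\dots,w_n)$ with $f\in\Lambda^{k+1}$ and $w_i\in N_i\Lambda^k$. They form a space of dimension
$$\binom n{k+1}+n\binom{n-1}{k-1}=\Big(\frac{n-k}{k+1}+k\Big)d=\frac{2nd}{k+1}.$$
Define $\Phi X=(f,w_1,\dots,w_n)$ by
$$f=\sum_jY_jX_j,\qquad w_i=\sqrt h\,N_i\Big(X_i-\frac1n\sum_jX_j\Big)+\frac1{\sqrt h}\sum_jB_{ij}^TX_j.\tag{10}$$
Define $(\Psi z)_i=a_i^Tf+\sqrt h\,w_i$. Then (8) says exactly that $L=\Psi\Phi$. ∎

**Lemma 9.** For $k\ge25$, the network (8) is convergent and its Laplacian has rank exactly $2nd/(k+1)$.

The proof is given in Appendix B. We can now state the second main result.

**Theorem 2.** Let $\phi(\kappa)$ be the infimum of $\operatorname{rank}L/((n-1)d)$ over all $n\ge2$, all $d\ge1$, and all cooperative networks with a spanning tree whose weights have condition number at most $\kappa$. For every $\kappa\ge1$,
$$0.3\,\kappa^{-1/3}\le\phi(\kappa)\le12\,\kappa^{-1/3}.$$
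For $\kappa\ge84\cdot25^3$, the upper bound is achieved by a convergent network on a complete directed graph.

*Proof.* A sum of positive definite matrices with condition number at most $\kappa$ also has condition number at most $\kappa$. A spanning tree gives $n'\ge n-1$. The lower bound now follows from Lemma 7, since $32^{-1/3}>0.3$.

If $\kappa<84\cdot2^3$, the upper bound follows from $\phi(\kappa)\le1$. Otherwise, apply Lemma 8 with $k=\lfloor(\kappa/84)^{1/3}\rfloor\ge2$ to get
$$\phi(\kappa)\le\frac{2n}{(n-1)(k+1)}\le\frac83\Big(\frac{84}\kappa\Big)^{1/3}<12\,\kappa^{-1/3}.$$
The last statement follows from Lemma 9. ∎

## VI. Bipartite and zero consensus

We now allow negative definite weights. A network is *structurally balanced* if there are signs $\varepsilon_i=\pm1$ such that $\varepsilon_i\varepsilon_jW_{ij}\succ0$ on every edge. According to [1], a network with a spanning tree reaches bipartite consensus if it is balanced and zero consensus if it is not. These conclusions would force $\nu(G)=d$ and $\nu(G)=0$, respectively.

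**Theorem 3.** Let $n\ge2$ and $d\ge1$.

(a) Among structurally balanced networks with a spanning tree, the largest value of $\nu(G)$ is $(n-1)(d-1)+1$. It is attained by a convergent network for every choice of the signs $\varepsilon_i$.

(b) Among strongly connected, structurally unbalanced networks, the largest value of $\nu(G)$ lies between $(n-2)(d-1)$ and $(n-1)(d-1)$.

*Proof.* (a) We use the gauge transformation of [15]. Conjugation by $\operatorname{diag}(\varepsilon_iI)$ turns $L$ into the Laplacian with weights $|W_{ij}|$. It commutes with every $\mathbf E_l\mathbf E_l^T$ and leaves $\mathcal R$ unchanged. The claim follows from Theorem 1.

(b) Suppose $L(b\otimes u)=0$ for nonzero complex vectors $b$ and $u$. As in Lemma 4, $b$ lies in the kernel of the real scalar Laplacian with weights $w_{ij}=u^*W_{ij}u$. That kernel therefore contains a nonzero real vector $c$.

At an agent $i$ that maximizes $|c_i|$, the equation
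$$\sum_j|w_{ij}|\big(c_i-\operatorname{sgn}(w_{ij})c_j\big)=0$$
forces $c_j=\operatorname{sgn}(w_{ij})c_i$ for every in-neighbor $j$. By strong connectivity, this relation holds on every edge. The signs of $c$ then make the network balanced, a contradiction. Lemma 3 gives $\nu(G)\le(n-1)(d-1)$.

For the lower bound, replace $W_{n1}$ by $-W_{n1}$ in the network of Theorem 1. The new network is unbalanced, because $W_{1n}\succ0$. The matrix $D_n$ is unchanged, so every old equilibrium with $X_1=0$ remains an equilibrium. These form a space of dimension $(n-2)(d-1)$. ∎

## VII. Numerical Example

The smallest case of Theorem 1 in which consensus fails can be checked by hand.

**Example 1.** Let $n=3$ and $d=2$, with weights
$$W_{12}=\begin{bmatrix}5&-3\\-3&2\end{bmatrix},\quad W_{21}=\begin{bmatrix}2&-3\\-3&5\end{bmatrix},\quad W_{31}=\begin{bmatrix}2&1\\1&1\end{bmatrix},$$
$$W_{13}=\begin{bmatrix}5&-2\\-2&1\end{bmatrix},\quad W_{23}=\begin{bmatrix}1&-2\\-2&5\end{bmatrix},\quad W_{32}=\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$
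Each has positive trace and determinant one, so each is positive definite. At $X_1=(0,1)$, $X_2=(-1,0)$ and $X_3=(0,0)$, the sums $\sum_jW_{ij}(X_j-X_i)$ for $i=1,2,3$ are
$$(-2,1)+(2,-1),\qquad(-1,2)+(1,-2),\qquad(1,1)+(-1,-1).$$
All three vanish. The agents disagree and never move, for any step-size and any update order. By Lemma 4, $\nu(G)=3$.

## VIII. Conclusion

On a directed network, a spanning tree and positive definite weights guarantee a Laplacian of rank $n+d-2$ and no more. With condition number at most $\kappa$, the guarantee that holds uniformly in $n$ and $d$ is a fraction of order $\kappa^{-1/3}$ of the rank needed for consensus. Convergent networks attain the first bound and, for large $\kappa$, the order of the second. So these bounds describe actual limits of the synchronous and asynchronous protocols.

Two questions remain open. Our examples for Theorem 2 use about $\kappa^{2/3}$ agents and a much larger dimension, and we have not determined the least rank when $n$, $d$ and $\kappa$ are all prescribed. The gap of $d-1$ in Theorem 3(b) also remains.

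## Appendix A: Proof of Lemma 6

We verify (3) for the factorization in Lemma 5. By (6), $\Psi=\Psi_0+\delta\Psi_1$, where
$$(\Psi_0z)_i=\sum_{s\in S_i\cap S^*}z_su(s),$$
and $\Phi$, $\Psi_0$, $\Psi_1$ do not depend on $\delta$.

The vectors $u(s)$, $s\in S_1$, are orthonormal. Each of the agents $2,\dots,n-1$ has one point in $S^*$, and agent $n$ has none. Hence $\Psi_0$ is an isometry and $(\Psi_0z)_n=0$. If $\Pi_i$ denotes the coordinate projection onto $S_i\cap S^*$, then $\mathbf E_i\mathbf E_i^T\Psi_0=\Psi_0\Pi_i$ and $\sum_i\Pi_i=I$.

Let $\Gamma=\Psi_0^T(K\otimes I)\Psi_0$. For $y=\Psi_0z$,
$$z^T\Gamma z=n\|y\|^2-\Big\|\sum_{i<n}y_i\Big\|^2,$$
so $I\preceq\Gamma\preceq nI$. Take $H=\Gamma^{-1}$.

For $s\in S_i\cap S^*$, row $s$ of $\Phi$ is $(\pi_{ij}(s)u(s)^T)_j$. The same row of $\Psi_0^T(K\otimes I)$ is $(K_{ij}u(s)^T)_j$. Since the $u(s)$ are unit vectors, (4) shows that
$$\|\Phi-\Psi_0^T(K\otimes I)\|\to0\quad\text{as }\eta\to0.$$
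Given $\epsilon\in(0,1)$, we can therefore choose $\eta$ and then $\delta$ so that $\|M_i-\Gamma\Pi_i\|\le\epsilon$ for all $i$.

The matrix $D_1$ has the diagonal entry $\pi_{11}(1)=n-1$. So every $\tau\in\mathcal R$ satisfies $\tau<1/(2(n-1))\le1/n$. Moreover,
$$\langle z,\Gamma z\rangle_H=\|z\|^2,\qquad\|\Gamma z\|_H^2\le n\|z\|^2,\qquad\sum_i\|\Gamma\Pi_iz\|_H^2\le n\|z\|^2.$$
With $\Gamma\Pi_i$ in place of $M_i$, the right side of (3) thus exceeds the left side by at least $\|z\|^2$.

We have $\|\Gamma\|\le n$ and $\|H\|\le1$ for every $\eta$. Restoring $M_i$ therefore changes each side by at most $c_n\epsilon\|z\|^2$, where $c_n$ depends only on $n$. For small $\epsilon$, (3) holds throughout $\mathcal R$, and Lemma 1 applies. ∎

## Appendix B: Proof of Lemma 9

We verify (3) with $H=I$ for the factorization in Lemma 8. Write $\|w\|^2=\sum_i\|w_i\|^2$. The vectors $a_i^Tf$ and $w_i$ are orthogonal, and $\sum_i\|a_i^Tf\|^2=\sum_if^TN_if$. Hence
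$$\|\Psi z\|^2=(k+1)\|f\|^2+h\|w\|^2,\tag{11}$$
and $\|\Psi\|=\sqrt h$. Transposing (10) gives
$$(\Phi^Tz-\Psi z)_j=-A_ja^Tf-\frac{\sqrt h}n\sum_iw_i+\frac1{\sqrt h}\sum_iB_{ij}w_i.$$
We bound the three terms, each stacked over $j$.

1. On $\Lambda^k$ we have $\sum_jA_j^2=\big(\frac3{4n}+\frac1{4k}\big)I$. Also $\|a^Tf\|^2\le n\|f\|^2$. So the first term has norm at most $\frac12\sqrt{k+3}\,\|f\|$.
2. Each coordinate $e_J$ occurs in at most $k$ of the $w_i$, so $\|\sum_iw_i\|^2\le k\|w\|^2$. The second term has norm at most $\sqrt{h/k}\,\|w\|$.
3. We have $\|B_{ij}\|\le\|Y_j\|\le1+k\big(\frac1{2n}+\frac1{2k}\big)\le2$. The third term has norm at most $2n\|w\|/\sqrt h=\frac2{11k}\sqrt h\,\|w\|$.

For $k\ge25$, these bounds give
$$\|(\Phi^T-\Psi)z\|\le\tfrac12\sqrt{k+3}\,\|f\|+0.21\sqrt h\,\|w\|.$$
By Cauchy–Schwarz and (11), we obtain both
$$\|(\Phi^T-\Psi)z\|\le\Big(\frac{k+3}{4(k+1)}+0.21^2\Big)^{1/2}\|\Psi z\|\le0.6\,\|\Psi z\|$$
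and
$$\|(\Phi^T-\Psi)z\|\le\Big(\frac{k+3}4+0.21^2h\Big)^{1/2}\|z\|\le0.22\sqrt h\,\|z\|.$$
The first estimate gives
$$2z^TMz=2(\Phi^Tz)^T\Psi z\ge0.8\,\|\Psi z\|^2.$$
The second gives $\|\Phi\|^2\le1.22^2h\le1.5h$, and therefore
$$\max\Big\{\|Mz\|^2,\ \sum_i\|M_iz\|^2\Big\}\le1.5h\,\|\Psi z\|^2.$$

By (9), the diagonal entry of $D_i$ at any $e_J$ with $i\in J$ equals $h(1-1/n)$. As $n\ge625$, every $\tau\in\mathcal R$ satisfies $\tau h<0.501$. Finally, $1.5\cdot0.501<0.8$, and $\Psi$ is injective by (11). So (3) holds, and Lemma 1 completes the proof. ∎
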